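\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbb I}
\newcommand{\x}{\mathbf x}
\newcommand{\p}{\mathbf p}
\newcommand{\rr}{\mathbf r}
\newcommand{\z}{\mathbf z}
\newcommand{\allone}{\mathbf 1}

\begin{document}

\title{How Much Agreement Can Random Adaptation Achieve\\ for a Given Matrix Product?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random adaptation dynamics, agents copy one another independently, with probabilities given by a chain of stochastic matrices. We fix the product of the chain, start from distinct states, and ask how small the probabilities of disagreeing with a reference agent can be when any number of time steps and auxiliary agents is allowed. We answer this for every product, up to a universal constant factor. As a consequence, if each of $n$ agents disagrees with the reference agent with probability at most $\eps$, then their rows of the product have a common part of mass $1-O(\eps\min\{n,\ln(e/\eps)\})$. An explicit chain shows that this order is optimal. We also show that agreement probabilities above $1/\sqrt3$ force a positive column. In particular, there is an $n\times n$ product under which averaging shrinks the spread of the states by a factor of $n-1$, and yet every chain with this product leaves some pair of agents in disagreement with probability above $0.42$.
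\end{abstract}

\section{INTRODUCTION}

Parasnis, Verma, Franceschetti, and Touri~\cite{pvft} studied a randomized form of distributed averaging in which the entries of a stochastic matrix $Q(t)$ serve as copying probabilities. They proved that the agents almost surely agree in finite time, from every initial condition, if and only if the chain $\{Q(t)\}$ is ergodic. Thus the backward products of the chain decide whether agreement eventually occurs.

Their proof also contains two quantitative statements about the product $P$ over a finite window. Lemma~1 of~\cite{pvft} bounds agreement probabilities from below in terms of the columns of $P$. That bound cannot be improved, since it is an equality when the window has one step. In the other direction, taking expectations shows that two agents disagree with probability at least the total variation distance between their rows of $P$. This second bound makes no use of the independence of the agents' choices.

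We determine how far the second bound can be improved. Deterministic averaging has the same outcome for all factorizations of $P$ into stochastic matrices, but random adaptation does not, so we ask how much agreement the best factorization produces. Our contributions are the following.
\begin{enumerate}[leftmargin=*]
\item \textbf{\textit{The Attainable Disagreement Probabilities:}} For every $P$, we characterize the attainable probabilities of disagreeing with a reference agent, for all agents simultaneously and up to a universal constant factor (Theorem~\ref{thm:main}). The lower bound holds for any number of steps and auxiliary agents. It is matched by a chain with one auxiliary agent per column of $P$.
\item \textbf{\textit{A Sharp Doeblin Condition:}} If each of $n$ agents disagrees with the reference agent with probability at most $\eps$, then the column minima of $P$ sum to $1-O(\eps\min\{n,\ln(e/\eps)\})$. This order is optimal for all $n\ge3$ and $\eps\in(0,1]$ (Theorem~\ref{thm:doeblin}). The total variation bound gives only $1-(n-1)\eps$.
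\item \textbf{\textit{A Threshold for Positive Columns:}} If some agent agrees with each of the others with probability above $1/\sqrt3$, then $P$ has a positive column (Theorem~\ref{thm:column}). Probability $1/2$ is not enough. For dependent choices, even $1-2/n$ is not enough.
\item \textbf{\textit{Friedkin-Johnsen Steady States:}} We obtain lower bounds on long-run disagreement in the time-invariant random Friedkin-Johnsen model of~\cite{pvft} with distinct prejudices (Theorem~\ref{thm:fj}).
\end{enumerate}

\textit{Related works:} Random adaptation is a time-varying voter model, and we use its duality with coalescing walks~\cite{hl}. Quantitative studies such as~\cite{kms,rdl} bound coalescence or consensus times on a given static or temporal graph, whereas we optimize over all chains with a given product. If arbitrary couplings of the rows of $P$ are allowed, the problem is well understood: a single coupling makes every pair disagree with probability at most twice its total variation distance~\cite{kt,as}. Our lower bounds show that independent choices cannot in general imitate this coupling. Hirscher and Martinsson~\cite{hm} compare meeting probabilities with total variation distance for arbitrary couplings of two trajectories, and Grimmett and Holmes~\cite{gh} study which couplings of a fixed Markov chain coalesce. The difference between pairwise overlap and common overlap of rows is the difference between the Dobrushin and Doeblin coefficients~\cite{seneta}, or between pseudo-small and small sets~\cite{rr}. We know of no earlier bound that passes from pairwise agreement to common overlap in the same window without depending on the dimension.

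Our main tool is the exchange of the tails of two walks at a meeting point, which goes back to Karlin and McGregor~\cite{km}; see also Fomin~\cite{fomin}. The logarithm in Theorem~\ref{thm:doeblin} arises in the same way as in the classical $L\log L$ maximal inequalities~\cite{bd}.

\textit{Notation:} We write $[n]:=\{1,\ldots,n\}$, $\allone$ for the all-ones vector, and $\ind_E$ for the indicator of an event $E$. Vector inequalities are entry-wise, and $|\rr|$ is the sum of the entries of $\rr$. For $t>s$ we put $Q(t:s):=Q(t-1)\cdots Q(s)$, with $Q(s:s):=I$. The $u$th row of a row-stochastic matrix $P$ is denoted by $\p_u$. We read $\eps\ln(e/\eps)$ as $0$ at $\eps=0$.

\section{RANDOM ADAPTATION WITH A GIVEN PRODUCT}

Let $Q(0),\ldots,Q(H-1)$ be $N\times N$ stochastic matrices. The dynamics of~\cite{pvft} are
\begin{equation}\label{eq:dyn}
\x(t+1)=A(t)\x(t),
\end{equation}
where row $i$ of $A(t)$ is the $j$th canonical basis vector with probability $q_{ij}(t)$, independently over $i$ and $t$. Except in Section~\ref{sec:fj}, the entries of $\x(0)$ are assumed to be distinct.

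\begin{definition}[\textbf{Realization}]
Let $P\in\R^{n\times m}$ be row-stochastic. A \textit{realization} of $P$ is a chain as above, with any $H\ge1$ and any $N\ge\max\{n,m\}$, such that $P$ is the upper left $n\times m$ block of $Q(H:0)$. Given a \textit{reference agent} $v\in[n]$, its \textit{disagreement probabilities} are
\[
\eps_u:=\Pr\big(x_u(H)\ne x_v(H)\big),\qquad u\in[n].
\]
\end{definition}

Every finite window of every chain is a realization of its own product, with $N=n=m$. Note also that the largest disagreement probability over all pairs in $[n]$ lies between $\max_u\eps_u$ and $2\max_u\eps_u$.

A \textit{walk} is a Markov chain $(X_k)_{k=0}^H$ on $[N]$ whose transition from step $k$ to step $k+1$ has matrix $Q(H-k-1)$. Two paths \textit{meet} at step $k$ if they are at the same agent at that step. They \textit{avoid} each other on a set of steps if they meet at none of them. We use three properties of walks.

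(i) Tracing back whom agent $u$ copied, whom that agent copied, and so on, gives a walk from $u$, which we call the \textit{lineage} of $u$. Its final position has law $\p_u$. Two lineages move independently until they meet, and together afterwards. Let $U$ and $X$ be independent walks from $u$ and $v$, and for a fixed path $\gamma$ let $h_u(\gamma):=\Pr(U\text{ avoids }\gamma\text{ on }[0,H])$. Then
\begin{equation}\label{eq:h}
\eps_u=\E[h_u(X)],\qquad P_{vj}-P_{uj}\le\E\big[h_u(X)\ind_{\{X_H=j\}}\big].
\end{equation}
Indeed, the last expectation is the probability that the lineage of $v$ ends at $j$ and that of $u$ does not.

(ii) Let $d_k(i,j)$ be the probability that independent walks started from $i$ and $j$ at step $k$ avoid each other on $[k,H]$. This is the probability that rows $i$ and $j$ of $A(H-k:0)$ differ. Hence $d_k$ satisfies the triangle inequality.

(iii) If the paths of two independent walks meet at step $s$, then \textit{switching} them after $s$, that is, exchanging their positions at all later steps, does not change the probability of the pair of paths. The same transition probabilities are multiplied before and after the switch.

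\section{MAIN RESULTS}

The characterization is stated in terms of the mass that each row of $P$ lacks in comparison with $\p_v$.

\begin{definition}[\textbf{Layering and Cover}]
A \textit{layering} of $\p_v$ is a finite ordered list of non-negative vectors $\rr_0,\ldots,\rr_M\in\R^m$ with sum $\p_v$. A \textit{cover} of agent $u$ is a sequence $1\ge\phi_0\ge\cdots\ge\phi_M\ge0$ such that
\[
\p_v-\p_u\le\sum_{i=0}^M\phi_i\rr_i .
\]
The \textit{cost} of the cover is $\sum_i\phi_i|\rr_i|$.
\end{definition}

For a single agent $u$, we can put the positive part of $\p_v-\p_u$ in the first layer and obtain a cover whose cost is the total variation distance. The constraint is that all agents must use the same layering. Since covers are non-increasing, an agent that lacks mass in a late layer pays for the earlier layers as well. Up to a constant factor, this is the only constraint.

\begin{theorem}\label{thm:main}
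Let $P\in\R^{n\times m}$ be row-stochastic and let $v\in[n]$.
\begin{enumerate}[label=(\roman*)]
\item If $\p_v$ has a layering in which every $u\in[n]$ has a cover of cost $c_u$, then $P$ has a realization with $n+m$ agents such that $\eps_u\le2c_u$ for all $u\in[n]$.
\item For every realization of $P$, there is a layering of $\p_v$ in which every $u\in[n]$ has a cover of cost at most $480\,\eps_u$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first build a chain from a layering, and then extract a layering from an arbitrary chain.

\subsubsection*{Proof of Sufficiency}
Delete any zero layers, and put $T_i:=\sum_{l\ge i}|\rr_l|$, so that $T_0=1$. For $u\ne v$ with cover $(\phi_i^u)$, set $\phi^u_{-1}:=1$ and
\[
f_i^u:=(\phi^u_{i-1}-\phi^u_i)T_i\ge0,\qquad
\z^u:=\p_u-\sum_l(1-\phi^u_l)\rr_l\ge0 .
\]
Then $|\z^u|=c_u$ and $\sum_if_i^u=1-c_u$. We specify the chain by the transitions of a walk. At each step, a walk stays where it is unless a move is prescribed.
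\begin{itemize}
\item At the first step, a walk at $u\in[n]\setminus\{v\}$ moves to agent $n+j$ with probability $z^u_j$, for $j\in[m]$.
\item Stages $i=0,\ldots,M$ follow, each with two steps. First, a walk at $u\in[n]\setminus\{v\}$ moves to $v$ with probability $f_i^u/\sum_{l\ge i}f_l^u$, where $0/0:=1$. Second, a walk at $v$ moves to $n+j$ with probability $(\rr_i)_j/T_i$.
\item At the last step, a walk at $n+j$ moves to $j$.
\end{itemize}
The walk from $v$ is still at $v$ at the start of stage $i$ with probability $T_i$, and its final law is $\sum_i\rr_i=\p_v$. The walk from $u$ enters $v$ in stage $i$ with probability $f_i^u$, in which case its final law is $T_i^{-1}\sum_{l\ge i}\rr_l$. Its overall final law is therefore
\[
\z^u+\sum_i(\phi^u_{i-1}-\phi^u_i)\sum_{l\ge i}\rr_l=\z^u+\sum_l(1-\phi^u_l)\rr_l=\p_u .
\]
So the chain realizes $P$. The two walks meet if the walk from $u$ enters $v$ while the other walk is still there. Since $\sum_i(\phi^u_{i-1}-\phi^u_i)\le1$, the Cauchy-Schwarz inequality gives
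\[
1-\eps_u\ge\sum_i(\phi^u_{i-1}-\phi^u_i)T_i^2\ge\Big(\sum_if_i^u\Big)^2=(1-c_u)^2\ge1-2c_u .
\]

\subsubsection*{Proof of Necessity}
We order the mass of $\p_v$ according to how early a walk from $v$ separates permanently from an independent copy. Let $X,X'$ be independent walks from $v$, and let $L\in\{0,\ldots,H\}$ be the last step at which they meet. For a fixed path $\gamma$, let
\[
R(k,\gamma):=\Pr(X'\text{ avoids }\gamma\text{ on }[k,H]),\qquad\text{so that}\qquad\E[R(k,X)]=\Pr(L<k).
\]
Choose $M\ge1$ such that $2^{1-M}$ is at most every positive value of $\Pr(L=k)$. Put $k_0:=-1$ and
\[
b_i:=2^{i-M},\qquad k_i:=\min\{k:\Pr(L\le k)\ge b_i\},\qquad i\in[M].
\]
Then $\Pr(L<k_1)=0$, and $\Pr(L<k_i)\le b_i$ for all $i\in[M]$.

For each path $\gamma$, let $\ell=\ell(\gamma)$ be the largest index in $\{0,\ldots,M\}$ with $\sum_{i<\ell}6R(k_{i+1},\gamma)\le1$. Define
\[
w_i(\gamma):=6R(k_{i+1},\gamma)\ \ (i<\ell),\qquad
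w_\ell(\gamma):=1-\sum_{i<\ell}w_i(\gamma),\qquad
w_i(\gamma):=0\ \ (i>\ell).
\]
These weights are non-negative and sum to $1$. By the maximality of $\ell$, we have $w_i(\gamma)\le6R(k_{i+1},\gamma)$ for all $i<M$. Hence
\[
(\rr_i)_j:=\E\big[w_i(X)\ind_{\{X_H=j\}}\big]
\]
defines a layering of $\p_v$ with
\begin{equation}\label{eq:mass}
|\rr_0|=0,\qquad|\rr_i|\le12\,b_i\quad(i\in[M]).
\end{equation}
For $i=M$, the bound holds because $b_M=1$.

The zero sequence covers $v$. Fix $u\ne v$, and let $\theta(k)$ be the probability that a walk from $u$ avoids both of two walks from $v$ on $[0,k]$, the three walks being independent. The function $\theta$ is non-increasing, with $\theta(-1)=1$. We claim that
\[
\phi_i:=\min\{1,2\theta(k_i)\}
\]
is a cover of $u$. By~\eqref{eq:h}, it is enough to show that, for every path $\gamma$,
\begin{equation}\label{eq:cover}
h_u(\gamma)\le\sum_i\phi_iw_i(\gamma).
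\end{equation}
If $\theta(k_\ell)\ge1/2$, then $\phi_i=1$ for all $i\le\ell$, and the right side of~\eqref{eq:cover} equals $1$. Otherwise $\theta(k_\ell)\le\phi_i/2$ for all $i\le\ell$. Lemma~\ref{lem:windows} in the Appendix then gives
\[
h_u(\gamma)\le\theta(k_\ell)+\frac12\sum_{i<\ell}\theta(k_i)w_i(\gamma)
\le\frac12\sum_i\phi_iw_i(\gamma)+\frac12\sum_i\phi_iw_i(\gamma),
\]
which proves~\eqref{eq:cover}.

It remains to bound the cost. The quantile function of $L$ is at most $k_i$ on $(b_i/2,b_i]$, and these intervals are disjoint. Thus $\E[\theta(L)]\ge\frac12\sum_{i=1}^M\theta(k_i)b_i$. By~\eqref{eq:mass} and Lemma~\ref{lem:last} in the Appendix,
\[
\sum_i\phi_i|\rr_i|\le24\sum_{i=1}^M\theta(k_i)b_i\le48\,\E[\theta(L)]\le480\,\eps_u .\qedhere
\]
\end{proof}

We next relate the characterization to a classical coefficient of ergodicity.

\begin{definition}[\textbf{Doeblin Defect}]
The \textit{Doeblin defect} of a row-stochastic matrix $P$ is
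\[
\delta(P):=1-\sum_j\min_uP_{uj}=\sum_j\max_u\,(P_{vj}-P_{uj}).
\]
\end{definition}

Let $\rr_1$ be the vector of column minima of $P$, and let $\rr_0:=\p_v-\rr_1$. Then $(1,0)$ covers every agent at cost $\delta(P)$, so some realization has $\max_u\eps_u\le2\delta(P)$. The next theorem shows that no realization gains more than a logarithmic factor over this, and that the logarithmic gain does occur.

\begin{theorem}\label{thm:doeblin}
Let $\eps\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $P\in\R^{n\times m}$ has a realization with $\eps_u\le\eps$ for all $u\in[n]$, then
\[
\delta(P)\le\eps\min\{n-1,\ 480\ln(e/\eps)\}.
\]
\item For every $n\ge3$, there is a finite chain on $n$ agents with $\eps_u\le\eps$ for all $u\in[n]$ whose product $P$ satisfies
\[
\delta(P)\ge\frac\eps2\min\{n-1,\ \ln(e/\eps)\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), equation~\eqref{eq:h} gives $\delta(P)\le\sum_{u\ne v}\eps_u\le(n-1)\eps$. For the other bound we may assume that $c:=480\eps\le1$. Take the layering and the covers $(\phi_i^u)$ from Theorem~\ref{thm:main}(ii), delete the zero layers, and put $y_i:=\sum_{l\le i}|\rr_l|$. Since covers are non-increasing, $\phi_i^uy_i\le c$ for all $u$ and $i$. Therefore
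\[
\delta(P)\le\sum_i|\rr_i|\max_u\phi_i^u\le\sum_i|\rr_i|\min\Big\{1,\frac c{y_i}\Big\}
\le\int_0^1\min\Big\{1,\frac cy\Big\}\,dy=c\ln\frac ec\le c\ln\frac e\eps .
\]

For (ii), let $v:=n$ and $J:=\min\{n-2,\ 1+\lfloor\log_2(1/\eps)\rfloor\}$. Put $g_0:=0$ and $g_i:=2^{i-1}\eps\le1$ for $i\in[J]$. A walk makes $J+1$ steps, as follows.
\begin{itemize}
\item At the first step, a walk at agent $i+1$, for $i\in[J]$, stays with probability $2^{1-i}$ and otherwise moves to $v$. A walk at any other agent moves to $v$.
\item At step $i+1$, for $i\in[J]$, a walk at agent $i+1$ moves to $v$, and a walk at $v$ moves to agent $i$ with probability $(g_i-g_{i-1})/(1-g_{i-1})$. In all other cases the walk stays.
\end{itemize}
The walk from $v$ ends at $i\in[J]$ with probability $g_i-g_{i-1}$. If the walk from $i+1$ stays at the first step, then it reaches $v$ at step $i+1$ and never visits $[i]$. Hence the two walks avoid each other exactly when the walk from $i+1$ stays at the first step and the walk from $v$ ends in $[i]$. This gives $\eps_{i+1}=2^{1-i}g_i=\eps$. Every other agent $u$ has $\eps_u=0$.

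Moreover, $P_{vi}-P_{i+1,i}=2^{1-i}(g_i-g_{i-1})$. This equals $\eps$ for $i=1$ and $\eps/2$ for $2\le i\le J$. Thus $\delta(P)\ge(J+1)\eps/2$, and $J+1\ge\min\{n-1,\ln(e/\eps)\}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:doeblin} concerns a single window. Over two windows, total variation bounds are already enough. Let $\beta(P)$ be the largest total variation distance between two rows of $P$. Then
\[
(PP')_{uj}\ge\sum_iP_{vi}\min\{P'_{ij},P'_{1j}\}-\beta(P)P'_{1j},
\]
so $\delta(PP')\le\beta(P)+\beta(P')$. For one window, however, $\beta(P)$ can be arbitrarily small while $\delta(P)=1$; see Example~\ref{ex:avoid}.
\end{remark}

\section{VARIANTS AND EXTENSIONS}

\subsection{Positive Columns}

The sufficiency argument in~\cite[Theorem~1]{pvft} obtains agreement from a positive column of the product. The following converse applies to much larger disagreement probabilities than Theorem~\ref{thm:doeblin} does.

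\begin{theorem}\label{thm:column}
Let $Z$ be the set of columns of $P$ that contain a zero, and for each $j\in Z$ choose $u(j)$ with $P_{u(j)j}=0$. Then every realization of $P$ satisfies
\begin{equation}\label{eq:third}
\sum_{j\in Z}P_{vj}\,(1-\eps_{u(j)})^2\le\frac13 .
\end{equation}
In particular, if $1-\eps_u>1/\sqrt3$ for all $u\in[n]$, then $P$ has a positive column.
\end{theorem}

\begin{proof}
Let $\alpha_u(k,i)$ be the probability that a walk from $u$ is at agent $i$ at step $k$. Let $\sigma(k,i)$ be the probability that two independent walks started from $i$ at step $k$ meet at no later step, with $\sigma(H,i)=1$. Decomposing according to the last meeting, we obtain
\[
1-\eps_u=\sum_{k,i}\alpha_u(k,i)\alpha_v(k,i)\sigma(k,i),\qquad\sum_{k,i}\alpha_u(k,i)^2\sigma(k,i)=1 .
\]
Let $D_j$ be the set of pairs $(k,i)$ from which a walk has probability zero of ending at $j$. For $j\in Z$, the function $\alpha_{u(j)}$ vanishes outside $D_j$. Let $X^1,X^2,X^3$ be independent walks from $v$, and let $L_{ab}$ be the last step at which $X^a$ and $X^b$ meet. By the Cauchy-Schwarz inequality,
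\[
(1-\eps_{u(j)})^2\le\sum_{(k,i)\in D_j}\alpha_v(k,i)^2\sigma(k,i)=\Pr\big((L_{12},X^1_{L_{12}})\in D_j\big).
\]
So the left side of~\eqref{eq:third} is at most the probability that $(L_{12},X^1_{L_{12}})\in D_{X^3_H}$.

On this event, $L_{12}>L_{13}$ almost surely. Otherwise, following $X^1$ from step $L_{12}$ to step $L_{13}$ and then following $X^3$ would give a path of positive probability that ends at $X^3_H$. Likewise $L_{12}>L_{23}$. By symmetry, $L_{12}$ is strictly the largest of the three last meeting times with probability at most $1/3$.
\end{proof}

\subsection{Steady States of the Friedkin-Johnsen Variant}\label{sec:fj}

Consider the time-invariant random Friedkin-Johnsen dynamics of~\cite{pvft}. At each time, independently of all other choices, agent $i\in[n]$ copies agent $j$ with probability $\gamma_iq_{ij}$, and returns to its prejudice with probability $1-\gamma_i>0$. Let $\Gamma:=\operatorname{diag}(\gamma_1,\ldots,\gamma_n)$. By~\cite[Theorem~5]{pvft}, the limiting marginal laws on the prejudices are the rows of $V:=(I-\Gamma Q)^{-1}(I-\Gamma)$. These marginals constrain the limiting joint law as follows.

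\begin{theorem}\label{thm:fj}
Suppose that the $n$ prejudices are distinct, and fix $v\in[n]$. Then the limit
\[
\eps:=\lim_{t\to\infty}\max_{u\in[n]}\Pr\big(x_u(t)\ne x_v(t)\big)
\]
exists, and $\delta(V)\le480\,\eps\ln(e/\eps)$. If $V$ has no positive column, then $\eps\ge1-1/\sqrt3$.
\end{theorem}

\begin{proof}
As in~\cite{pvft}, we treat the prejudices as $n$ further agents. This gives~\eqref{eq:dyn} with the constant stochastic matrix
\[
B:=\begin{pmatrix}\Gamma Q&I-\Gamma\\O&I\end{pmatrix}.
\]
Let $P(t)$ consist of the first $n$ rows of $B^t$. Its left block tends to $O$, and its right block increases to $V$.

Let $\eps_u(t)$ be the probability that independent walks from $u$ and $v$ with transition matrix $B$ do not meet within $t$ steps. It is non-increasing in $t$. When both lineages have reached prejudices, the two agents agree if and only if the lineages have met. Hence $\eps_u(t)$ differs from $\Pr(x_u(t)\ne x_v(t))$ by at most $2(\max_i\gamma_i)^t$, and the limit $\eps$ exists. Applying Theorem~\ref{thm:doeblin}(i) to $P(t)$ and letting $t\to\infty$ proves the first bound.

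If every column of $V$ contains a zero, then so does every column of the right block of $P(t)$. Letting $t\to\infty$ in~\eqref{eq:third} gives $(1-\eps)^2\le1/3$.
\end{proof}

\section{EXAMPLES}

\begin{example}[\textbf{Near-Consensus of Averaging without Likely Agreement}]\label{ex:avoid}
Let $n\ge3$ and $P:=(\allone\allone^T-I)/(n-1)$. Any two rows are at total variation distance $1/(n-1)$, and averaging with $P$ shrinks the spread of the states by a factor of $n-1$. However, Theorem~\ref{thm:column} with $u(j)=j$ and the Cauchy-Schwarz inequality show that, in every realization and for every reference agent $v$,
\[
\frac1{n-1}\sum_{u\ne v}\eps_u\ge1-\frac1{\sqrt3}>0.42 .
\]

The cause is independence. Suppose instead that a uniformly random ordered pair $(a,b)$ of distinct agents is drawn, that agent $a$ copies $b$, and that everyone else copies $a$. The expected update matrix is again $P$, and each pair of agents disagrees with probability $2/n$. This joint law even satisfies the correlation inequality of~\cite[Lemma~1]{pvft}: if $|S|\ge2$ and $j\notin S$, then all agents of $S$ copy $j$ with probability $1/n\ge(n-1)^{-|S|}$, and the other cases hold with equality. Our lower bounds therefore do not follow from that inequality.
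\end{example}

\begin{example}[\textbf{Agreement Probability $1/2$ without a Positive Column}]
Let $P$ have rows $(1,0,0)$, $(0,1,0)$ and $(1/2,1/2,0)$, realized in one step. Agent $3$ agrees with each of the others with probability $1/2$, and every column contains a zero. So the optimal threshold in the last assertion of Theorem~\ref{thm:column} lies in $[1/2,1/\sqrt3]$.
\end{example}

\section{CONCLUSION}

We characterized, up to a universal constant factor, the probabilities of disagreeing with a reference agent that random adaptation can attain for a given matrix product when auxiliary agents are allowed. It follows that the best attainable disagreement probability of the worst pair is within a logarithmic factor of the Doeblin defect, and that this logarithm cannot be removed.

We have not optimized the constants. We also leave open the exact threshold for a positive column, and the problem of prescribing a separate disagreement probability for every pair of agents.

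\section*{Appendix}

Fix $u\ne v$. Let $U$ be a walk from $u$, and let $X,Y,X',X''$ be walks from $v$, all independent. Let $\tau_X$ and $\tau_Y$ be the first steps at which $U$ meets $X$ and $Y$, respectively, with value $\infty$ if there is no meeting. Put $\tau:=\min\{\tau_X,\tau_Y\}\ge1$. Then $\eps_u=\Pr(\tau_X=\infty)$ and $\theta(k)=\Pr(\tau>k)$. As before, $R(k,\gamma)$ is the probability that a walk from $v$ avoids $\gamma$ on $[k,H]$.

\begin{lemma}\label{lem:windows}
Let $\ell\ge0$, $k_0=-1$, and $0\le k_1\le\cdots\le k_\ell\le H$. For every fixed path $\gamma$,
\[
h_u(\gamma)\le\theta(k_\ell)+3\sum_{i<\ell}\theta(k_i)R(k_{i+1},\gamma).
\]
\end{lemma}

\begin{proof}
Let $a_k:=\Pr(\tau_X>k\mid U)$. This is a function of $U_0,\ldots,U_k$ and is non-increasing in $k$, with $a_{-1}=1$ and $\E[a_k^2]=\theta(k)$. Let $E_i$ be the event that $U$ and $X$ meet at some step in $(k_i,k_{i+1}]$. Then $a_{k_i}-a_{k_{i+1}}\le\Pr(E_i\mid U)$, and so
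\[
1=a_{k_\ell}^3+\sum_{i<\ell}\big(a_{k_i}^3-a_{k_{i+1}}^3\big)\le a_{k_\ell}^2+3\sum_{i<\ell}a_{k_i}^2\Pr(E_i\mid U).
\]
Multiplying by the indicator that $U$ avoids $\gamma$ on $[0,H]$ and taking expectations, we get
\[
h_u(\gamma)\le\theta(k_\ell)+3\sum_{i<\ell}\E\big[a_{k_i}^2\,\ind_{E_i}\,\ind_{\{U\text{ avoids }\gamma\text{ on }[k_{i+1},H]\}}\big].
\]
On $E_i$, switch $U$ and $X$ after their first meeting in $(k_i,k_{i+1}]$. This is a probability-preserving involution of $E_i$. It leaves $a_{k_i}$ unchanged and exchanges the two paths on $[k_{i+1},H]$. Hence the $i$th expectation equals
\[
\E\big[a_{k_i}^2\,\ind_{E_i}\,\ind_{\{X\text{ avoids }\gamma\text{ on }[k_{i+1},H]\}}\big]\le\theta(k_i)R(k_{i+1},\gamma),
\]
where we dropped $\ind_{E_i}$ and used the independence of $U$ and $X$.
\end{proof}

\begin{lemma}\label{lem:last}
Let $L$ be the last step at which $X'$ and $X''$ meet. Then $\E[\theta(L)]\le10\,\eps_u$.
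\end{lemma}

\begin{proof}
By independence, $\E[\theta(L)]=\Pr(L<\tau)$. Let $G_k:=\{\tau_Y=k\le\tau_X\}$ for $k\in[H]$, and let $G:=\bigcup_kG_k$. By the symmetry between $X$ and $Y$ and the Markov property of $(X',X'')$,
\begin{equation}\label{eq:start}
\Pr(L<\tau)\le\Pr(\tau=\infty)+2\,\E\big[\ind_G\,d_\tau(X'_\tau,X''_\tau)\big].
\end{equation}
By the Markov property of $(U,X)$,
\begin{equation}\label{eq:prime}
\eps':=\E\big[\ind_G\,d_\tau(U_\tau,X_\tau)\big]=\Pr(\tau_Y\le H,\ \tau_X=\infty)=\eps_u-\Pr(\tau=\infty).
\end{equation}

On $G_k$, let $s<k$ be the last step before $k$ at which $X'$ meets $U$ or $X$. It exists because $X'_0=X_0$. Since $U_s\ne X_s$, the walk $X'$ meets exactly one of $U,X$ at step $s$. Let $W'$ be the position of the \textit{other} one at step $k$. We claim that
\begin{equation}\label{eq:claim}
\E\big[\ind_G\,d_\tau(X'_\tau,W')\big]\le\eps'+\eps_u .
\end{equation}
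We split this expectation according to $(s,k)$ and the walk that $X'$ meets at step $s$.

\textit{Case 1: $X'_s=X_s$, so that $W'=U_k$.} For fixed $(s,k)$, the event is
\[
G_k\cap\{X'_s=X_s\}\cap\{X'\text{ avoids }U\text{ and }X\text{ on }(s,k)\}.
\]
Switching $X$ and $X'$ after $s$ maps this event onto itself and turns $d_k(X'_k,U_k)$ into $d_k(X_k,U_k)$. The events for different $(s,k)$ are disjoint subsets of $G$. Hence their total contribution is at most $\eps'$.

\textit{Case 2: $X'_s=U_s$, so that $W'=X_k$.} For fixed $(s,k)$, the event is
\[
G_k\cap\{X'_s=U_s\}\cap\{X'\text{ avoids }U\text{ and }X\text{ on }(s,k)\}.
\]
Switching $U$ and $X'$ after $s$ turns $d_k(X'_k,X_k)$ into $d_k(U_k,X_k)$. It maps the event injectively into $\{\tau_X\ge k\}\cap F_{s,k}$, where
\[
F_{s,k}:=\big\{Y\text{ avoids }U\text{ on }[0,s],\ \ X'_s=U_s,\ \ X'\text{ avoids }U\text{ and }Y\text{ on }(s,k),\ \ X'_k=Y_k\big\}.
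\]
The event $\{\tau_X\ge k\}\cap F_{s,k}$ is determined by the steps up to $k$. By the Markov property, the contribution of $(s,k)$ is therefore at most $\Pr(\{\tau_X=\infty\}\cap F_{s,k})$. So the total contribution of Case~2 is at most $\E[K\,\ind_{\{\tau_X=\infty\}}]$, where $K:=\sum_{s<k}\ind_{F_{s,k}}$. We show that $\E[K\mid U,X]\le1$.

Fix $U$ and $X$. Call a maximal interval of steps on which $X'$ and $Y$ differ an \textit{excursion}. Call it \textit{active} if $X'$ or $Y$ meets $U$ during it. The earliest such meeting in an active excursion is made by exactly one of $X'$ and $Y$. Exchanging $X'$ and $Y$ on one excursion amounts to one or two switches. It therefore preserves the probability of the pair of paths, and it changes neither the excursions nor which of them are active. Given the orbit of $(X',Y)$ under these exchanges, the walks that make the earliest meetings in the active excursions are thus chosen by independent fair coins.

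If $F_{s,k}$ occurs, then $s$ lies in an active excursion that ends at step $k-1$, and $s$ is the last step in it at which $X'$ meets $U$. So each active excursion accounts for at most one pair $(s,k)$. If the $i$th active excursion accounts for a pair, then $X'$ makes the earliest meeting in each of the first $i$ active excursions, because $Y$ avoids $U$ on $[0,s]$. This has probability at most $2^{-i}$. Hence $\E[K\mid U,X]\le\sum_{i\ge1}2^{-i}=1$. Case~2 thus contributes at most $\eps_u$, which proves~\eqref{eq:claim}.

Finally, define $W''$ from $X''$ in the same way. Both $W'$ and $W''$ belong to $\{U_\tau,X_\tau\}$, so on $G$ the triangle inequality gives
\[
d_\tau(X'_\tau,X''_\tau)\le d_\tau(X'_\tau,W')+d_\tau(U_\tau,X_\tau)+d_\tau(X''_\tau,W'').
\]
Combining this with~\eqref{eq:start}, \eqref{eq:prime} and~\eqref{eq:claim}, we obtain
\[
\Pr(L<\tau)\le(\eps_u-\eps')+2(3\eps'+2\eps_u)=5\eps_u+5\eps'\le10\,\eps_u .\qedhere
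\]
\end{proof}

\end{document}
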